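# From $O(d^2)$ to $2d+4$ samples for products of planar quadrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Brand showed that the isometric parameterization of a $d$-dimensional product of planar quadrics (PPQ) can be recovered exactly, with probability 1, from $O(d^2)$ noiseless random samples. We show that $2d+4$ samples suffice for every PPQ manifold, and that for $d\ge2$ no method has this guarantee with $2d+3$. For products of plane algebraic curves of degree at most $\delta$, with $d,\delta\ge2$, the exact threshold is $2d+\delta(\delta+3)/2-1$. A bound linear in $d$ also holds for products of analytic curves from prescribed finite-dimensional families, including spirals and helices. The general recovery rule is a search and is not claimed to be efficient. For PPQ samples that include two sufficiently tight, well-conditioned cliques, we give an eigenvector iteration that converges geometrically to the exact answer.

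---

Most methods of nonlinear dimensionality reduction measure a curved data manifold with chords or tangent projections [7, 14]. They recover its intrinsic coordinates only in the limit of dense sampling, and for general smooth manifolds some error is unavoidable [2]. Spectral methods for factoring a product manifold also rely on dense sampling [12, 15].

Brand [3, Theorem 2] found a class on which a finite sample gives no error at all. If the manifold is a product of conics and lines in unknown orthogonal subspaces, then a quadric fitted to the data reveals the factors, and arc length along the factors gives isometric coordinates. This result has two limitations:

1. The sample size is quadratic. Like other searches for vanishing polynomials [4], the fit treats every coefficient as unknown. For $d$ conics, it admits spurious quadrics until there are $2d^2+2d+1$ samples.
2. The curved factors must be conics. Even the Swiss roll is only approximated.

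The strongest general identifiability results we know say that $k+1$ generic scalar measurements determine a member of a $k$-parameter analytic or algebraic family [1, 8, 13]. A product of $d$ conics has $2d^2+3d$ parameters, so a direct application is again quadratic. The same count applied to one conic equation at a time, with $4d+1$ parameters, leads to $4d+2$ samples. But a sample supplies $d$ equations, coupled through the orthogonality of the factors. To reach the true threshold one must show that all of these equations are independent.

This paper has three results:

1. **Recovery.** Suppose each curved factor spans at most $e$ dimensions and comes from a prescribed analytic family with at most $N$ parameters, where $N\ge2e$. Then $e(d-1)+N+1$ random samples recover the factors and the isometric parameterization with probability 1 (Theorem 1). No genericity of the manifold is assumed. For PPQ manifolds the count is $2d+4$.
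2. **Sharpness.** For plane algebraic curves of degree at most $\delta$, and all $d,\delta\ge2$, this count cannot be lowered by one (Theorem 2).
3. **Computation.** For PPQ manifolds, $2d+3$ samples arranged as two cliques and one further point give a geometrically convergent iteration, under an explicit bound on the clique radius (Theorem 3).

The independence statement is an interpolation property of the kind studied in algebraic geometry [10, 11], from which we borrow the strategy of moving the points into special position. We merge them into clusters that encode tangent spaces. Using one last sample to discard false solutions follows [8]. Fitting a circular cylinder to two points with normals is a familiar device in point-cloud processing [5]; Section 3 extends that idea by means of the classical geometry of two subspaces [9].

## 1 Preliminaries

Let $\mathcal M\subset\mathbb R^D$ have an affine hull of dimension $m$. We identify the hull with $\mathbb R^m$ using Cartesian coordinates that depend only on the hull. We call $\mathcal M$ a *product of curves* if there is an orthogonal *splitting*
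$$\mathbb R^m=P_0\oplus P_1\oplus\dots\oplus P_r$$
such that $\mathcal M$ is a connected open subset of $P_0\times C_1\times\dots\times C_r$. Here $C_j$ is a connected embedded real-analytic curve that affinely spans $P_j$, and $e_j=\dim P_j\ge2$ for $j\ge1$. Straight factors are collected in $P_0$, so $d=\dim P_0+r$. We write $\pi_j$ for the orthogonal projector onto $P_j$.

The PPQ case is that of conic arcs $C_j$. The patch $\mathcal M$ may be arbitrarily small, so this includes the local setting of [3].

Samples $x_1,\dots,x_n$ are *random* if their joint law has a density with respect to volume on $\mathcal M^n$. Independence is not required. We often use the fact that a nonzero analytic function on a connected analytic manifold vanishes only on a null set. In particular, an analytic matrix function with full column rank somewhere has full column rank almost everywhere. For example, $m+1$ random samples almost surely span the affine hull.

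A *curve model* in $\mathbb R^k$ is an analytic map $F:\mathbb R^k\times A\to\mathbb R^{k-1}$, written $F(u,a)$, where $A$ is open in a Euclidean space. It *describes* a curve $C$ with parameter $a$ if:

- $F(\cdot,a)$ vanishes on $C$;
- $D_uF(\cdot,a)$ has rank $k-1$ at some point of $C$;
- the derivatives $\partial F/\partial a_i(\cdot,a)$ are linearly independent as maps on $C$.

The last condition says that no parameter is redundant. An *$(e,N)$-library* is a countable set of models with $2\le k\le e$ and $\dim A\le N$. We always take $N\ge2e$, increasing $N$ if necessary. The manifold *conforms* to the library if every $C_j$, in every Cartesian coordinate system on $P_j$, is described by some model in it.

**Proposition 1.** *(Algebraic curves) Let $\delta\ge2$ and $N_\delta=\delta(\delta+3)/2$. There is a finite $(2,N_\delta)$-library to which all products of plane algebraic curves of degree at most $\delta$ conform.*

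*Proof.* For each $2\le k\le\delta$ and each monomial of degree at most $k$, take as a model the polynomials of degree at most $k$ in which that monomial has coefficient 1. This model has $N_k$ parameters.

A connected analytic arc $C$ on an algebraic curve lies in the zero set of one irreducible factor $f$ of its equation. By Bézout's theorem, every polynomial vanishing on $C$ is a multiple of $f$. Thus $\nabla f$ does not vanish identically on $C$. Normalize one nonzero coefficient of $f$ to 1. A linear relation on $C$ among the other monomials of degree at most $\deg f$ would be a scalar multiple of $f$ lacking that monomial, and hence zero. □

## 2 Recovery via regular interpolants

For fixed block sizes, the splittings of $\mathbb R^m$ form a compact analytic manifold. Cover it by finitely many charts with coordinate $\omega$. In each chart choose an analytic orthogonal matrix $Q(\omega)=[Q_0,\dots,Q_r]$ whose blocks span the subspaces.

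A *format* is a choice of block sizes, a chart, and models $F_1,\dots,F_r$ from the library; $r=0$ is allowed. There are countably many formats. A parameter $\theta=(\omega,a_1,\dots,a_r)$ of a format defines $c=\sum_{j\ge1}(e_j-1)$ scalar equations
$$G_\theta(x)=\big(F_j(Q_j(\omega)^\top x,\;a_j)\big)_{j=1}^r=0 .$$
Let $J(\theta;x_1,\dots,x_k)$ be the Jacobian of $\theta\mapsto(G_\theta(x_i))_{i\le k}$. We call $\theta$ a *regular interpolant* of these points if they satisfy its equations and $J$ has full column rank.

Fix a conforming manifold $\mathcal M$ and a parameter $\theta^*$ that describes it. We first record what its tangent spaces typically look like.

**Proposition 2.** *(Tangents) For $p^1,\dots,p^e\in\mathcal M$, let $t_j^i$ be a unit tangent of $C_j$ at $\pi_jp^i$. For almost every such tuple:*

- *(a) $D_uF_j$ has full rank at every $\pi_jp^i$;*
- *(b) $t_j^1,\dots,t_j^e$ span $P_j$ for every $j\ge1$;*
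- *(c) for $i\ne k$, the $r$ numbers $\langle t_j^i,t_j^k\rangle^2$ are distinct and less than 1.*

*Moreover, any nonempty open piece of $\mathcal M$ determines the splitting, up to the order of $P_1,\dots,P_r$.*

*Proof.* Work on the connected analytic manifold $(P_0\times C_1\times\dots\times C_r)^e$. It suffices to satisfy each individual condition somewhere. For (a), this is part of the definition of a model. For (b), the tangents of a curve span the directions of its affine hull. For (c), $\langle t_j^i,t_j^k\rangle^2$ is nonconstant because $C_j$ is not straight, and different values of $j$ involve different variables.

Let $\Pi_p$ project onto $T_p\mathcal M$. The operator $\Pi_p\Pi_q\Pi_p$ on $T_p\mathcal M$ has eigenvalue 1 on $P_0$ and eigenvalue $\langle t_j(p),t_j(q)\rangle^2$ on $t_j(p)$. If an open piece has two product structures, then (c) holds for both at almost every $(p,q)$. They therefore have the same $P_0$ and the same set of lines $\mathbb Rt_j(p)$ for almost every $p$. These lines are continuous in $p$ and mutually orthogonal, so one permutation matches them throughout some open set. Over that set the lines $\mathbb Rt_j(p)$ span $P_j$. □

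The next proposition is the main step.

**Proposition 3.** *(Regularity) For almost every tuple of $e(d-1)+N$ points of $\mathcal M$, the true parameter $\theta^*$ is a regular interpolant.*

*Proof.* By analyticity, one such tuple is enough. Rotate coordinates so that $Q(\omega^*)=I$. A variation $\dot\theta=(\dot\omega,\dot a_1,\dots,\dot a_r)$ changes the equations on $\mathcal M$ by $v=(v_1,\dots,v_r)$, where
$$v_j(x)=D_uF_j(\pi_jx)\,\pi_j\Omega x+g_j(\pi_jx),\qquad g_j=D_aF_j\,\dot a_j,\tag{1}$$
and $\Omega=\dot Q^\top$ is skew-symmetric.

*Step 1: tangent conditions fix the splitting.* Take $p^1,\dots,p^e$ as in Proposition 2. Suppose the differential of $v$ along $\mathcal M$ vanishes at each of them.

Differentiate (1) at $p^i$ in a tangent direction $t\in P_l$ with $l\ne j$. The component $\pi_jx$ does not move, so $D_uF_j\,\pi_j\Omega t=0$. By (a),
$$\pi_j\Omega t\in\mathbb R\,t_j^i.\tag{2}$$
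For $t\in P_0$, this holds with both $i=1$ and $i=2$. Hence $\pi_j\Omega t=0$ by (c).

For distinct $j,l\ge1$, equation (2) and skew-symmetry give scalars $\alpha_i$ with
$$\pi_j\Omega t_l^i=\alpha_it_j^i,\qquad \pi_l\Omega t_j^i=-\alpha_it_l^i.$$
Fix $i\ne k$, and write $c_j=\langle t_j^i,t_j^k\rangle$ and $c_l=\langle t_l^i,t_l^k\rangle$. Then
$$\alpha_ic_j=\langle t_j^k,\Omega t_l^i\rangle=-\langle\Omega t_j^k,t_l^i\rangle=\alpha_kc_l .$$
Exchanging $i$ and $k$ gives $\alpha_kc_j=\alpha_ic_l$. Therefore $\alpha_i(c_j^2-c_l^2)=0$, and every $\alpha_i$ is zero by (c). By (b), $\pi_j\Omega\pi_l=0$.

Thus $\Omega$ commutes with every $\pi_j$, which says that the splitting is stationary. Since $\omega$ is a chart coordinate, $\dot\omega=0$ and $\Omega=0$. Now $v_j=g_j\circ\pi_j$.

*Step 2: the remaining conditions fix the curves.* The possible $g_j$ form a space of analytic maps on $C_j$ of dimension at most $N$. Primes will denote arc-length derivatives.

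On any subspace of dimension at least 2, the map $g\mapsto(g(u),g'(u))$ has rank at least 2 for some $u$. Otherwise take independent $g,h$ in the subspace. On an arc where $g\ne0$ we would have $(h,h')=\varphi\cdot(g,g')$ for an analytic scalar function $\varphi$. Differentiating $h=\varphi g$ gives $\varphi'=0$, contradicting independence.

So vanishing of value and derivative at a suitable point lowers the dimension by at least 2, or to zero. Vanishing of the value at a suitable point lowers any positive dimension by at least 1. Hence $e$ conditions of the first kind and $N-2e$ of the second force $g_j=0$ for some choice of points, and therefore for almost every choice. By the definition of a model, $g_j=0$ implies $\dot a_j=0$.

*Step 3: replace tangents by samples.* Choose $p^1,\dots,p^e$ and $y^1,\dots,y^{N-2e}$ in $\mathcal M$ outside the finitely many null sets above. Steps 1 and 2 show that the linear map
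$$\dot\theta\longmapsto\big(v(p^i),\ dv(p^i),\ v(y^k)\big)_{i,k}$$
is injective. Through each $p^i$ take $d$ paths $p^{i1}(\varepsilon),\dots,p^{id}(\varepsilon)$ in $\mathcal M$ whose initial velocities form a basis of the tangent space. Replace $dv(p^i)$ by the $d$ quotients
$$\big(v(p^{ib}(\varepsilon))-v(p^i)\big)/\varepsilon,\qquad b=1,\dots,d.$$
As $\varepsilon\to0$ the resulting linear map converges to an injective one, so it is injective for small $\varepsilon\ne0$. It has the same kernel as $J$ at the points $p^i$, $p^{ib}(\varepsilon)$ and $y^k$. There are $e(d+1)+N-2e=e(d-1)+N$ of these. □

The recovery rule needs the library, but not $d$, $r$ or the sampling law:

1. Compute the affine hull of $x_1,\dots,x_{n-1}$.
2. List all regular interpolants of these points, in all formats.
3. Keep those for which $G_\theta(x_n)=0$ and $D_xG_\theta(x_n)$ has full row rank $c$. Return one with the largest $c$.

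**Theorem 1.** *(Recovery) Let $\mathcal M$ be any $d$-dimensional product of curves conforming to an $(e,N)$-library, and take*
$$n\ge e(d-1)+N+1$$
*random samples. With probability 1, the rule returns the true splitting, together with equations whose zero set contains $\mathcal M$ and coincides with it near $x_n$. These determine an exact locally isometric parameterization covering $\mathcal M$, and the coordinates of all samples. The coordinate on a curve whose continuation closes up is understood modulo its period.*

*Proof.* Since $n-1\ge e(d+1)>m$, the hull is almost surely correct. By Proposition 3 and Proposition 2(a), $\theta^*$ is almost surely listed and kept. It has $c=m-d$.

Fix $x_1,\dots,x_{n-1}$. A regular interpolant is an isolated solution within its format, so the list is countable. If a listed $G_\theta$ does not vanish identically on $\mathcal M$, its zeros in $\mathcal M$ form a null set. Almost every $x_n$ avoids all these null sets. The exceptional set of tuples is Borel, being a countable union of projections of locally closed sets of pairs $((x_i),\theta)$. By Fubini's theorem it is null. Thus, almost surely, every kept $G_\theta$ vanishes on all of $\mathcal M$.

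Near $x_n$, the zero set of a kept $G_\theta$ is a manifold of dimension $m-c$. Hence $c\le m-d$, with equality for the returned parameter. Its zero set therefore coincides with $\mathcal M$ near $x_n$. Locally this zero set is a product of curves in the returned subspaces. Each curve spans its subspace, because every open piece of $\mathcal M$ spans $\mathbb R^m$. By Proposition 2, the returned splitting is the true one, and we obtain an arc of each $C_j$ through $\pi_jx_n$.

Parameterize that arc with unit speed and continue it analytically to a maximal interval, obtaining $\gamma_j$. Its image contains $C_j$. The map
$$\Phi(z,s_1,\dots,s_r)=z+\sum_{j=1}^r\gamma_j(s_j),\qquad z\in P_0,$$
has orthonormal partial derivatives and its image contains $\mathcal M$. This is the required parameterization.

Finally, $\gamma_j$ stays in the zero set of the true $F_j$, which is almost surely a single arc near each $\pi_jx_i$. If $\gamma_j$ passes through this point at times $s\ne s'$, then $\gamma_j(s+t)=\gamma_j(s'\pm t)$ for small $t$. By continuation, the minus sign would force zero velocity at $(s+s')/2$. So $s'-s$ is a period. □

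**Corollary 1.** *(Algebraic products) Every $d$-dimensional product of plane algebraic curves of degree at most $\delta$, where $\delta\ge2$, is recovered with probability 1 from $2d+N_\delta-1$ random samples. Every PPQ manifold is recovered from $2d+4$.*

### 2.1 Sample complexity

Suppose that $r\ge1$ and all curved factors are planar of degree exactly $\delta$. The splitting has $4\binom r2+2r(d-r)=r(2d-2)$ parameters, so $\theta$ has $r(2d+N_\delta-2)$ entries. Each sample supplies $r$ equations. The Jacobian in Proposition 3 is then square, and deleting one of its samples leaves an $r$-dimensional family of solutions.

This count does not decide whether the final testing sample is needed. For $d=1$ it is not, since five points determine a conic. For every $d\ge2$ it is.

**Theorem 2.** *(Sharpness) Let $d,\delta\ge2$ and $2\le n\le2d+N_\delta-2$. Consider any measurable rule that uses $n$ points of $\mathbb R^{d+1}$ to estimate either the splitting or the geodesic distance between the first two points. There is a bounded $d$-dimensional product of plane algebraic curves of degree at most $\delta$ on which the rule errs with positive probability under independent uniform sampling.*

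The proof constructs an open set of sample configurations that each lie on two different cylinders.

*Proof.* A rule may ignore samples, so take $n=2d+N_\delta-2$. Use coordinates $(\xi,y,z,w)$ with $w\in\mathbb R^{d-2}$. Choose real polynomials $U,V$ of degree $\delta$, with $2\delta$ distinct complex roots between them, both positive on the closure of a bounded open interval $I$. Put $g=U^{1/\delta}$ and $h=V^{1/\delta}$ on $I$.

Let $\mathcal M$ be the graph $y=g(\xi)$ times an open box in $(z,w)$. Let $\mathcal M'$ be the graph $z=h(\xi)$ times an open box in $(y,w)$. Choose the boxes so that both manifolds contain
$$W=\{(\xi,g(\xi),h(\xi),w):\ \xi\in I,\ w\in I^{d-2}\}.$$

*The two metrics differ.* For two points of $W$, let $\Delta_g$ be the squared arc length minus the squared chord length between their projections on the graph of $g$. Define $\Delta_h$ likewise. Their squared geodesic distances in $\mathcal M$ and $\mathcal M'$ differ by $\Delta_g-\Delta_h$.

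Fix a pair with different $\xi$. Then $\Delta_g>0$, because $g$ is not affine on any interval. Replacing $V$ by $\varepsilon^\delta V$ makes $\Delta_h\to0$ as $\varepsilon\to0$. After such a replacement, the analytic function $\Delta_g-\Delta_h$ is nonzero for almost every pair in $W$.

*Both cylinders are regular interpolants.* Vary the equation $y^\delta-U(\xi)=0$ by tilting its plane and by changing all coefficients except that of $y^\delta$. There are $2(d-1)+N_\delta=n$ parameters. Up to nonzero constants, the derivatives with respect to them are
$$\xi^ay^b\ \ (a+b\le\delta,\ b<\delta),\qquad U'(\xi)z,\quad y^{\delta-1}z,\qquad U'(\xi)w_i,\quad y^{\delta-1}w_i.\tag{3}$$

Let $\zeta=\exp(2\pi\sqrt{-1}/\delta)$. Analytic continuation around a root of $U$ multiplies $g^bh^c$ by $\zeta^b$, and continuation around a root of $V$ multiplies it by $\zeta^c$. For $0\le b,c<\delta$ these pairs of multipliers are distinct. The functions $g^bh^c$ are therefore linearly independent over the polynomials in $\xi$. Since the $w_i$ vary freely, the $n$ functions (3) are linearly independent on $W$.

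Their evaluation determinant is thus nonzero almost everywhere on $W^n$. The same holds for $\mathcal M'$. Choose $X_0\in W^n$ at which both determinants are nonzero and the two distances between the first two points differ.

*The ambiguity has positive probability.* For parameters $\theta$ near that of $\mathcal M$, the implicit function theorem gives perturbed cylinders $\mathcal M_\theta=\psi_\theta(R)$. Here $R\subset\mathbb R^d$ is a fixed box and $\psi_\theta$ is the graph parameterization in the tilted coordinates. Consider the map
$$\Psi(\theta,k_1,\dots,k_n)=(\psi_\theta(k_1),\dots,\psi_\theta(k_n))$$
between spaces of equal dimension $n(d+1)$. At the point over $X_0$, a vector in the kernel of its differential satisfies $J\dot\theta=0$. Hence $\dot\theta=0$, and then every $\dot k_i=0$. So $\Psi$ is a local diffeomorphism there, as is the corresponding map for $\mathcal M'$.

Every configuration in a small neighborhood of $X_0$ consequently lies on one cylinder from each family. By continuity, their splittings differ and so do their distances. The rule is wrong for at least one of the two families on a set of positive measure. Pull this set back by the local diffeomorphism and apply Fubini's theorem. For a positive-measure set of cylinders in that family, the rule is wrong on a positive-measure set of sample tuples. □

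## 3 Computing the factors from two cliques

The special position used in Proposition 3 also suggests an algorithm. Let $\mathcal M$ be PPQ with $r\ge1$, and work in its affine hull $\mathbb R^{d+r}$. Suppose we have three samples $p,q,y$, together with $d$ neighbors of $p$ and $d$ neighbors of $q$. Scale so that the distances among $p,q,y$ are at most 1. A *secant* at $p$ or $q$ is the vector from that point to one of its neighbors.

Let $\nu_j,\nu_j'\in P_j$ be unit normals of $C_j$ at $\pi_jp$ and $\pi_jq$, and let $\phi_j$ be the angle between them. Let $w_j\in P_j$ be a unit vector orthogonal to $q-p$. Four numbers describe the configuration:

- $\rho$ is the greatest length of a secant;
- $\sigma\rho$ is the smaller of the least singular values of the two secant matrices;
- $\tau$ is the least gap between any two of $0,\sin^2\phi_1,\dots,\sin^2\phi_r$;
- $\eta$ is the least of $|\nu_j\cdot(q-p)|$, $|\nu_j'\cdot(q-p)|$ and $|w_j\cdot(y-p)|$ over all $j$.

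We assume $\sigma,\tau,\eta>0$, which holds almost surely for random samples. All three are at most 1.

**Proposition 4.** *(Closed form) The tangent projectors satisfy*
$$(\Pi_p-\Pi_q)^2=\sum_{j=1}^r\sin^2\phi_j\;\pi_j .$$
*The $j$th conic has the equation*
$$\big(\nu_j\cdot(x-p)\big)\big(\nu_j'\cdot(x-q)\big)=\lambda_j\big(w_j\cdot(x-p)\big)^2,\tag{4}$$
*where $\lambda_j$ is found by substituting $x=y$. Put $\kappa_j(b)=(\nu_j\cdot b)(\nu_j'\cdot b)-\lambda_j(w_j\cdot b)^2$ and*
$$B_p(b)=\sum_j\frac{\kappa_j(b)\,\nu_j}{\nu_j'\cdot(p-q)},\qquad B_q(b)=\sum_j\frac{\kappa_j(b)\,\nu_j'}{\nu_j\cdot(q-p)}.\tag{5}$$
*Then $b+B_p(b)\in T_p\mathcal M$ for every secant $b$ at $p$, and likewise at $q$.*

*Proof.* The difference $\Pi_p-\Pi_q$ vanishes on $P_0$. On $P_j$ it has trace zero and determinant $-\sin^2\phi_j$. This gives the first formula.

The functions $\ell=\nu_j\cdot(x-p)$, $\ell'=\nu_j'\cdot(x-q)$ and $k=w_j\cdot(x-p)$ form a basis of the affine functions on $P_j$. The equation of the conic is a quadratic form in them. Passing through $\pi_jp$ and $\pi_jq$ removes the terms $\ell'^2$ and $\ell^2$, and the two tangencies remove $\ell'k$ and $\ell k$. The coefficient of $\ell\ell'$ is nonzero because the curve is not straight. This proves (4).

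Substituting $x=p+b$ in (4) gives $(\nu_j'\cdot(p-q))(\nu_j\cdot b)+\kappa_j(b)=0$. Thus $b+B_p(b)$ is orthogonal to every $\nu_j$. The argument at $q$ is the same. □

So tangent spaces determine the conics, and the conics turn secants into tangents. We alternate between the two, starting from $\hat B_p=\hat B_q=0$. One *pass* has three steps:

1. Let $\hat\Pi_p$ project onto the span of the corrected secants $b+\hat B_p(b)$. Do the same at $q$.
2. Group the $2r$ largest eigenvalues of $(\hat\Pi_p-\hat\Pi_q)^2$ into consecutive pairs. Let $\hat\pi_j$ be their spectral projectors.
3. Take unit vectors $\hat\nu_j$ and $\hat\nu_j'$ in the ranges of $\hat\pi_j(I-\hat\Pi_p)$ and $\hat\pi_j(I-\hat\Pi_q)$. Take a unit vector $\hat w_j\perp q-p$ in the range of $\hat\pi_j$. Compute $\hat\lambda_j,\hat B_p,\hat B_q$ from (4) and (5).

A pass costs $O(d^3)$ arithmetic operations and one symmetric eigendecomposition of size at most $2d$.

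**Theorem 3.** *(Convergence) There is an absolute constant $K$ with the following property. If*
$$\chi:=\frac{K\,d^{3/2}\rho}{\sigma\tau\eta^5}\le\frac12,$$
*then every pass is well defined. After $t\ge1$ passes, with suitable signs and ordering, the errors in all of $\hat\pi_j,\hat\nu_j,\hat\nu_j',\hat w_j,\hat\lambda_j$ are at most $\chi^t/\eta^2$.*

*Proof.* Matrix norms are operator norms. Implied constants are absolute, and $K$ is chosen large relative to them. For a quadratic map put $\|B\|=\max_{|b|=1}|B(b)|$. Let $\varepsilon_t$ be the larger of $\|\hat B_p-B_p\|$ and $\|\hat B_q-B_q\|$ after $t$ passes.

Since $|\lambda_j|\le\eta^{-2}$, we have $|\kappa_j(b)|\le2\eta^{-2}|\pi_jb|^2$. Hence $\varepsilon_0\le2\eta^{-3}$. Assume inductively that $\varepsilon_t\le2\eta^{-3}\chi^t$, and set
$$\alpha=\frac{\sqrt d\,\rho\,\varepsilon_t}{\sigma\tau}\le\frac{2\chi^{t+1}\eta^2}{Kd}.\tag{6}$$

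The exact correction changes each secant matrix by at most $2\sqrt d\rho^2\eta^{-3}\le\sigma\rho/4$. The corrected columns therefore span the tangent space, with least singular value at least $3\sigma\rho/4$. The computed matrix differs from this one by at most $\sqrt d\rho^2\varepsilon_t\le\sigma\rho/4$. Thus it has rank $d$, and the errors in $\hat\Pi_p$, $\hat\Pi_q$ and $(\hat\Pi_p-\hat\Pi_q)^2$ are $O(\tau\alpha)$.

We use the Davis–Kahan theorem [6] in the following form. If an eigenvalue of a symmetric matrix is at distance at least $\tau$ from the other distinct eigenvalues, then a symmetric perturbation of norm $\beta\le\tau/4$ changes the corresponding spectral projector by $O(\beta/\tau)$. With Proposition 4, this gives $\|\hat\pi_j-\pi_j\|=O(\alpha)$.

The squared difference of two projectors commutes with each of them. Hence $\hat\pi_j(I-\hat\Pi_p)$ is an orthogonal projector. It lies within $O(\alpha)$ of $\nu_j\nu_j^\top$, so it has rank one and $\hat\nu_j$ has error $O(\alpha)$. The same holds for $\hat\nu_j'$. Because $|\pi_j(q-p)|\ge\eta$, the error in $\hat w_j$ is $O(\alpha/\eta)$.

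By (6), the computed versions of the inner products defining $\eta$ all have magnitude at least $\eta/2$. The error in $\hat\lambda_j$ is therefore $O(\alpha\eta^{-4})$, and the error in each summand of (5) is $O(\alpha\eta^{-5})$. Summing at most $d$ terms gives
$$\varepsilon_{t+1}=O(d\alpha\eta^{-5})\le\chi\varepsilon_t .$$
This closes the induction. In pass $t+1$, all the errors named in the theorem are $O(\alpha\eta^{-4})$, which is at most $\chi^{t+1}/\eta^2$ by (6). □

The iteration uses only $2d+3$ samples. This is consistent with Theorem 2, because its guarantee is conditional on $\chi\le1/2$.

## 4 Examples

*Products of conics.* A product of 50 conics is recovered from 104 samples in any ambient dimension. Quadratic polynomials on its affine hull have 5151 coefficients, and only a 50-dimensional space of them vanishes on the manifold. A linear fit therefore needs 5101 samples to exclude spurious quadrics. Repeated factors, as in a torus of equal circles, need no special treatment in Theorem 1.

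*The Swiss roll.* The Archimedean spiral $(t\cos t,t\sin t)$, $t>0$, satisfies
$$y-\sqrt{x^2+y^2}\,\sin\sqrt{x^2+y^2}=0 .$$
The left side is analytic on the whole plane, and its gradient does not vanish identically on any arc of the spiral. Composing it with plane similarities of either orientation gives two four-parameter models. A dependence among the parameter derivatives would give a nonzero infinitesimal similarity tangent to an arc. The arc would then lie on a line, a circle or a logarithmic spiral, and it does not. So $e=2$ and $N=4$, and seven random samples determine a Swiss roll of unknown position and pitch, together with its exact unrolling.

*Helices.* A circular helix is given by
$$x=R\cos(z/b+\varphi),\qquad y=R\sin(z/b+\varphi)$$
in coordinates adapted to its axis. With four parameters for the axis, there are seven in all. None is redundant. A variation tangent to the helix preserves its curvature and torsion, and hence $R$ and $b$. It is then an infinitesimal screw motion of the helix along itself, which changes neither axis nor phase. Thus $3d+5$ samples recover any $d$-dimensional product of helices, Archimedean spirals, conics and lines.

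## 5 Discussion

The quadratic sample size in [3] comes from fitting an unrestricted quadric. For $d\ge2$, the PPQ class itself requires exactly $2d+4$ samples, only three more than are needed to span the affine hull of $d$ conics. Raising the degree of the curves adds a term independent of $d$.

All the results assume noiseless samples and exact arithmetic. Theorem 1 selects among regular interpolants and does not assert that singular ones are absent. For transcendental models its list may be countably infinite. Sharpness is proved for plane algebraic curves, as a worst case over the class, and the count may not be optimal for other libraries. Theorem 3 gives fast recovery only for PPQ data with two tight cliques. We do not know whether $O(d)$ independent uniform samples from a PPQ patch allow recovery in polynomial time.
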